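# Optimal query complexity for semantically private sequential learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner locates a uniformly random point $X^*$ of the $d$-dimensional cube to accuracy $\epsilon$ using adaptive half-space queries. An eavesdropper sees the queries but not the responses. Earlier work prevents him from locating all of $X^*$, but allows him to learn most of its coordinates. We require that for *every* function $g$, the queries raise his probability of guessing $g(X^*)$ by at most $1/L$. For $d\ge2$, $2\le L\le 2^d$ and $\epsilon\le(dL)^{-2}$, we show that the optimal query complexity is, up to absolute constants,
$$
d\,\sqrt{1+\frac{\log L}{\log(2+d/\log L)}}\;\log\frac1\epsilon .
$$
Thus any inverse-polynomial advantage costs a constant factor over non-private search, and advantage $2^{-d}$ costs a factor of order $\sqrt d$. With coordinate queries the cost is at least linear in $L$. No computational assumption is used, and the results extend to noisy responses.

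## 1 Introduction

Efficient adaptive queries close in on their target, so anyone who watches them can profit from the learner's work. The Private Sequential Learning model of Tsitsiklis, Xu and Xu [1] isolates this problem. A learner estimates $X^*$ from binary responses, while an adversary who knows her strategy sees only her queries. A strategy is $(\delta,L)$-private if no adversary locates $X^*$ within $\delta/2$ with probability above $1/L$.

Xu, Xu and Yang [3] determined the cost of this guarantee in one dimension almost exactly. In $d$ dimensions they showed that about $dL^{1/d}\log(1/\epsilon)$ coordinate queries suffice. They also noted that the constraint loses its force as $d$ grows, because the adversary fails as soon as one coordinate is wrong. An eavesdropper who recovers 99% of a model's parameters is counted as unsuccessful. Their motivating question, whether a learner can keep her model from being stolen, therefore remains open in high dimensions.

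Xu [2] contrasts such *goal-oriented* privacy with *universal* privacy, which defeats all inference goals, and argues that the latter forces inefficient strategies. We show that in high dimensions one strategy can defeat every goal at a small cost, and we determine that cost.

**Our contributions.**

1. We find the optimal query complexity of hiding every function of $X^*$, up to absolute constants, for all privacy levels $L\le2^d$. For larger $L$ it is $d^{3/2}L^{\Theta(1/d)}\log(1/\epsilon)$.
2. We show that half-space queries are exponentially more powerful than coordinate queries for this task.
3. For noisy responses we obtain the same characterization at high accuracy, with the optimal order of dependence on the noise level.

### 1.1 Comparison with prior work

The results of [1, 2, 3], and the later work on convex optimization [4] and noisy twenty questions [5], protect the location of the target at prescribed resolutions. For half-space queries, [2] proves a lower bound of order $\delta^{d-1}L\log(\delta/\epsilon)$. It is conjectured in [3] that half-spaces give no advantage over coordinate queries. That conjecture concerns $(\delta,L)$-privacy, and we do not address it. Its analogue for our criterion fails by an exponential factor.

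Our criterion adapts *entropic security*, the information-theoretic form of semantic security due to Russell and Wang [6] and Dodis and Smith [7]. The closest antecedent is [8], where the holder of a string publishes a sketch that leaks many bits but no prescribed function of it. Here the learner does not hold the secret, and the public messages are her only means of finding it. Covert learning [9] also hides a concept from an observer of the queries, but does so against computationally bounded observers and under hardness assumptions.

We use several existing ideas:

- Replicated bisection comes from [1], and counting the queries that fall near the target comes from [2, 3].
- Hiding a direction by matching Gaussian moments comes from statistical query lower bounds [10]. In particular, [11] uses duality to construct outliers that mask a linear regression.
- Gaussian linear forms taken modulo one also underlie continuous LWE [12].
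- Our lower bound follows the polynomial approximation method used to show that bounded independence fools half-spaces [13, 14].

The constructions in [10, 11, 12] defeat only restricted algorithms. Ours must defeat an unbounded adversary, and must be carried out by a learner who does not know the hidden direction.

### 1.2 Summary of main results

The table gives the coefficient of $\log(1/\epsilon)$ as $d\to\infty$. Without privacy it is $d$.

| Privacy level $L$ | Coordinate queries | Half-space queries |
|---|---|---|
| $d^k$, fixed $k\ge1$ | $\Omega(d^k)$ | $\Theta(d\sqrt k)$ |
| $2^{d^\alpha}$, fixed $0<\alpha<1$ | $\Omega(2^{d^\alpha})$ | $\Theta(d^{1+\alpha/2}/\sqrt{\log d})$ |
| $2^d$ | $\Omega(2^d)$ | $\Theta(d^{3/2})$ |

## 2 New insights and algorithmic ideas

This section is informal.

*The learner must stop after $d$ measurements.* She needs $d$ independent hyperplanes that pass very close to $X^*$. One more generic hyperplane through the same point would single that point out. Our learner therefore works with a random direction $a$ in each round, and secretly makes exactly $d$ rounds *genuine*. In a genuine round she bisects $\langle a,X^*\rangle$ in $O(R)$ unit intervals at once, where $R$ is the standard deviation of $\langle a,X^*\rangle$. The adversary sees this value modulo one. The other rounds are *decoys*, in which she bisects an invented value.

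*Decoys can cancel information.* Genuine rounds occur only when $\langle a,X^*\rangle$ lies in a bounded window, and this biases the adversary's posterior. We give the decoys the opposite bias. Each round begins with a non-adaptive phase that tells the learner the integer part of $\langle a,X^*\rangle$. This coarse knowledge suffices to cancel the first $K\asymp R^2$ moments of the bias exactly. What remains has high degree and lies along a random direction, so it is nearly orthogonal to any fixed function of $X^*$.

*The adversary faces the same trade-off.* There are $\binom{d+K}{K}$ monomials of degree at most $K$. If $L$ exceeds a fixed power of this number, privacy forces the posterior to match the prior on all of them at once. Such a posterior puts mass $O(1/\sqrt K)$ near every hyperplane, so only that fraction of the queries can be useful.

Both bounds therefore give an overhead of $\sqrt K$, where $\log\binom{d+K}{K}\asymp\log L$.

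**Organization.** Sections 3 and 4 give the model and the results. Sections 5–7 describe the querying strategy, the lower bound argument and the noisy case. Section 8 lists open questions. Complete proofs are in the appendices.

## 3 Problem formulation

Let $d\ge2$ and $L\ge2$ be integers. The target $X^*$ has the uniform law $\nu$ on $\mathcal X=[-1/2,1/2]^d$. A query is a pair $q_i=(a,b)$ with $a\in\mathbb R^d\setminus\{0\}$ and $b\in\mathbb R$. Its response is $r_i=\mathbf 1\{\langle a,X^*\rangle\ge b\}$.

Each query, and the final estimator $\widehat X$, may depend on the earlier responses and on a private seed $Y$ independent of $X^*$. The adversary knows the strategy and observes the query sequence $q$. We write $\mu_q$ for the posterior law of $X^*$ given $q$.

A strategy is

- **$\epsilon$-accurate** if $\|\widehat X-X^*\|_\infty\le\epsilon/2$ with probability one;
- **$L$-semantically private** if, for every measurable $g:\mathcal X\to\mathbb N$ and every adversary estimator $\widetilde g$,
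$$
\mathbb P\{\widetilde g=g(X^*)\}\le\max_v\mathbb P\{g(X^*)=v\}+\frac1L .
$$

The learner does not know $g$. It may depend on her strategy, but not on the realized queries. Let $N_d(\epsilon,L)$ be the least $n$ for which some strategy has both properties and always submits at most $n$ queries.

In the noisy model each response is independently correct with probability $p\in(1/2,1)$. There we require $\|\widehat X-X^*\|_\infty\le\epsilon/2$ with probability at least $1-1/L$, and denote the optimal query complexity by $N_{d,p}(\epsilon,L)$.

The *leakage* of a strategy is
$$
\eta=\sup_{|f|\le1}\mathbb E\,|\mu_q(f)-\nu(f)|,
$$
where $\mu(f)=\int f\,d\mu$. The following is analogous to the equivalences in [7].

**Lemma 1.** *If $\eta\le1/L$, the strategy is $L$-semantically private. If it is $L$-semantically private, then $\eta\le4/L$.*

Logarithms have base 2, $\ell=\log L$, and $|x|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

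## 4 Main results

Put
$$
\gamma=\gamma(d,L)=\sqrt{1+\frac{\log L}{\log(2+d/\log L)}} .
$$

### 4.1 Noiseless responses

**Theorem 1.** *If $0<\epsilon\le(dL)^{-2}$, then*
$$
c\,d\gamma L^{c/d}\log\frac1\epsilon\;\le\;N_d(\epsilon,L)\;\le\;C\,d\gamma L^{C/d}\log\frac1\epsilon .
$$
*In particular, $N_d(\epsilon,L)\asymp d\gamma\log(1/\epsilon)$ whenever $L\le2^d$. The strategy attaining the upper bound has leakage at most $1/L$.*

By monotonicity, the upper bound holds for all $\epsilon<1$ with $\log(dL/\epsilon)$ in place of $\log(1/\epsilon)$.

The guarantee covers approximate estimation. Let $g$ be real-valued, and round $g$ and $\widetilde g$ to a randomly shifted grid of mesh $\delta$. Two numbers within $\delta/2$ share a cell with probability at least $1/2$, so
$$
\mathbb P\{|\widetilde g-g(X^*)|\le\delta/2\}\le2\sup_v\mathbb P\{|g(X^*)-v|\le\delta/2\}+2/L .
$$
For example, each individual coordinate is $(1/L,L/4)$-private in the sense of [1].

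The guarantee is also robust to the prior. Suppose $X^*$ has a density $w\le B$ unknown to the learner. Applying the leakage bound to $w\cdot(f-\nu(wf))$ shows that the same strategy has leakage at most $2B/L$ under this prior.

The next proposition shows that half-space queries are essential, and that the criterion cannot be strengthened to small mutual information.

**Proposition 1.** *Consider an $\epsilon$-accurate strategy with at most $n$ queries.*

*(a) If it is $L$-semantically private and uses only coordinate queries, then $n\ge\frac L2\log\frac1{L\epsilon}$.*

*(b) If $n\ge d$, then $I(X^*;q)\ge d\log\frac1\epsilon-d\log\frac{en}d$.*

So as $\epsilon\to0$, the queries of our strategy carry a $1-o(1)$ fraction of the $d\log(1/\epsilon)$ bits that the learner seeks. They still say almost nothing about any prescribed property of $X^*$.

### 4.2 Noisy responses

**Theorem 2.** *If $0<\epsilon\le(dL)^{-2}$, then*
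$$
\frac{c\,d\gamma L^{c/d}}{(2p-1)^2}\log\frac1\epsilon\;\le\;N_{d,p}(\epsilon,L)\;\le\;\frac{C\,d\gamma L^{C/d}}{(2p-1)^2}\Big(\log\frac1\epsilon+\log^{3/2}(dL)\Big).
$$

## 5 The querying strategy with noiseless responses

The strategy depends on an integer $K\ge1$ and a number $\beta\in\{2,12\}$, both chosen in Appendix B.6. In the main case, $K\asymp\gamma^2$ and $\beta=12$. For large absolute constants $C_1,C_2\ge1$, set
$$
R=C_1\sqrt K,\qquad \sigma^2=\beta R^2/d,\qquad \zeta=\min\{1,\sqrt{\ell/d}\},
$$
$$
m=2\lceil C_2(d+\ell)\rceil,\qquad M=\lceil6R\rceil,\qquad M'=\lceil C_2R\sqrt{\log(mL)}\rceil .
$$
Let $J$ be the least power of two with $J\ge2000\,d^3L/\epsilon$. Define the window and the quantized fractional part by
$$
W(t)=\mathbf 1\{-M\le t<M\},\qquad j(t)=\big\lfloor J(t-\lfloor t\rfloor)\big\rfloor\in\{0,\dots,J-1\}.
$$
The bias of the decoys comes from the following lemma.

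**Lemma 2.** *There are numbers $\Delta_y(k)\in[-1/2,1/2]$, for $0\le y<J$ and $k\in\mathbb Z$, with $\sum_y\Delta_y(k)=0$ for all $k$, such that each function*
$$
h_y(t)=\tfrac12W(t)\big(J\,\mathbf 1\{j(t)=y\}-1\big)+\Delta_y(\lfloor t\rfloor)
$$
*is orthogonal, under $\mathcal N(0,R^2)$, to all polynomials of degree at most $K$.*

The learner keeps a secret set $S$ of genuine rounds, initially empty. Round $i$ uses a direction $a_i$. When $|S|=d-1$, let $v_S$ be a unit normal to the span of $\{a_i:i\in S\}$. Define
$$
\chi_S(a)=\begin{cases}1,&|S|\le d-2,\\[2pt] 1-\exp\big(-\zeta\langle v_S,a\rangle^2/(2\sigma^2)\big),&|S|=d-1,\\[2pt] 0,&|S|=d.\end{cases}
$$
The middle case discourages a nearly singular system. It is what makes the privacy bound uniform in $\epsilon$.

**For $i=1,\dots,m$, the learner does the following.**

1. Draw $a_i\sim\mathcal N(0,\sigma^2I_d)$, and write $t_i=\langle a_i,X^*\rangle$. Submit $(a_i,k)$ for all integers $|k|\le M'$. If $t_i\notin[-M',M')$, abort. Otherwise she now knows $\lfloor t_i\rfloor$ and $W(t_i)$.
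2. Put $\chi=\chi_S(a_i)$. With probability $\chi W(t_i)/2$, declare the round genuine and add $i$ to $S$. In this case $y_i$ denotes the still unknown value $j(t_i)$.
3. Otherwise the round is a decoy. Draw $y_i\in\{0,\dots,J-1\}$, giving $y$ a probability proportional to
$$1-\chi W(t_i)/2+\chi\Delta_y(\lfloor t_i\rfloor)\in[0,3/2].$$
4. Run $\log J$ steps of bisection on $[0,1)$. At a step with midpoint $s$, submit $(a_i,k+s)$ for $k=-M,\dots,M-1$, in this order. In a genuine round, use the response at $k=\lfloor t_i\rfloor$ to keep the half containing $t_i-\lfloor t_i\rfloor$. In a decoy round, keep the half containing $y_i/J$.

**After the last round,** for $i\in S$ let $\rho_i$ be the distance from $a_i$ to the span of the other genuine directions. If $|S|=d$ and $\sum_{i\in S}\rho_i^{-1}\le J\epsilon/2$, she outputs the solution of
$$
\langle a_i,\widehat X\rangle=\lfloor t_i\rfloor+y_i/J,\qquad i\in S.
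$$
Otherwise she aborts. After any abort she finds $X^*$ by ordinary bisection in each coordinate.

The queries of round $i$ are the same function of $(a_i,y_i)$ in both kinds of round. Given $X^*$, $a_i$ and the past, steps 2 and 3 yield
$$
\mathbb P\{y_i=y\}=\frac{1+\chi_S(a_i)\,h_y(t_i)}{J}, \tag{1}
$$
where $S$ is the genuine set before round $i$.

## 6 Lower bound proof strategy

Privacy protects functions fixed in advance, whereas the queried hyperplanes depend on $q$. We bridge this gap with a fixed family of functions that controls all hyperplanes at once. For a multi-index $\alpha$, let $T_\alpha(x)=\prod_iT_{\alpha_i}(2x_i)$, where $T_k$ is the Chebyshev polynomial of degree $k$. Then $|T_\alpha|\le1$ on $\mathcal X$. Write $\|\alpha\|_1$ for the total degree.

**Lemma 3.** *Let $K\ge2$ be even, $D=\binom{d+K}{K}$ and $R_K=K/(3\sqrt{\min\{K,d\}})$. For every probability measure $\mu$ on $\mathcal X$, every unit vector $u$ and every $b\in\mathbb R$,*
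$$
\mu\{|\langle u,x\rangle-b|\le1/R_K\}\le\frac C{R_K}+4D\sum_{\|\alpha\|_1\le K}|\mu(T_\alpha)-\nu(T_\alpha)| .
$$

If $D^3\le L$, Lemmas 1 and 3 show that on average only $O(n/R_K)$ of $n$ queries pass near $X^*$. Accuracy requires $\Omega(d\log(1/\epsilon))$ such queries. Appendix C gives the details.

## 7 The analysis with noisy responses

For the upper bound, the learner repeats each query of step 1 and takes majorities. In step 4 she replaces bisection by the Burnashev–Zigangirov algorithm [15], as in [3], and in decoy rounds she simulates the noise herself. The adversary's view is then a randomized function of the same pairs $(a_i,y_i)$, so the privacy analysis carries over.

For the lower bound, each query near $X^*$ carries at most the capacity of the noise channel. The proofs are in Appendices C and D.

## 8 Conclusion and future work

In high dimensions a learner can converge exponentially fast while hiding every prescribed property of her target. For $L\le2^d$ the overhead is of order $\gamma(d,L)$.

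Several questions remain. We have not determined the constant in the exponent of $L^{\Theta(1/d)}$ for $L\gg2^d$, or the optimal complexity for $\epsilon>(dL)^{-2}$. Our absolute constants are large. Finally, the numbers $\Delta_y(k)$ are obtained by duality, and we make no claim about running time.

## Appendix A. Proof of Lemma 1

Let $(s_v)_{v\in\mathbb N}$ be independent uniform signs. For each fixed choice of the signs, the covariance of $s_{g(X^*)}$ and $s_{\widetilde g}$ is at most $\eta$. Averaging over the signs gives
$$
\mathbb P\{\widetilde g=g(X^*)\}\le\mathbb P\{\widetilde g=g(X')\}+\eta\le\max_v\mathbb P\{g(X^*)=v\}+\eta,
$$
where $X'\sim\nu$ is independent of everything else. This proves the first claim.

Now assume privacy. If $\nu(B)=1/2$, the best guess of $\mathbf 1_B(X^*)$ succeeds with probability $1/2+\mathbb E|\mu_q(B)-1/2|$. Hence $\mathbb E|\mu_q(B)-1/2|\le1/L$.

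Let $\nu(A)=s\le1/2$, and put $\theta=(1/2-s)/(1-s)\le1/2$. Let $U$ be the continuous distribution function of $X_1^*$ given $X^*\notin A$. For $v\in[0,1]$, the set
$$
B_v=A\cup\{x\notin A:(U(x_1)+v)\bmod1<\theta\}
$$
has measure $1/2$, and $\int_0^1\mathbf 1_{B_v}\,dv=\theta+(1-\theta)\mathbf 1_A$. Therefore $\mathbb E|\mu_q(A)-\nu(A)|\le2/L$. By taking complements, this holds for every measurable $A$. Integrating over the level sets $\{f>t\}$, $-1\le t\le1$, gives $\eta\le4/L$. ∎

## Appendix B. Proof of the upper bound in Theorem 1

The constants $C_1,C_2,C_3,C_4,c_0,C_5$ are fixed in this order. An unnumbered constant may depend on those already fixed.

### B.1 Proof of Lemma 2

Let $\phi$ be the standard normal density. Freud's inequality (see [16, Theorem 1]) states that every polynomial $P$ of degree at most $K$ satisfies
$$
\int|P'|\phi\le C\sqrt K\int|P|\phi .
$$
Integration by parts on each half-line gives $\int|P\phi'|\le2|P(0)|\phi(0)+\int|P'|\phi$. Also $|P(0)|\le\int_0^1(|P|+|P'|)$. Hence $\|(P\phi)'\|_1\le C\sqrt K\|P\phi\|_1$.

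Let $\mathcal F$ be the space of functions $F(t)=P(t)\phi(t/R)$ with $\deg P\le K$. By scaling, $C_1$ can be chosen so that $\|F'\|_1\le\frac13\|F\|_1$ on $\mathcal F$.

Write $F_k=\int_k^{k+1}F$. For $t\in[k,k+1]$,
$$
|F(t)-F_k|\le\int_k^{k+1}|F'| . \tag{2}
$$
Thus $\|F\|_1\le\sum_k|F_k|+\|F'\|_1$, and so $\|F'\|_1\le\frac12\sum_k|F_k|$.

Define the linear functional
$$
\Psi_y(F)=\frac12\int W(t)\big(J\,\mathbf 1\{j(t)=y\}-1\big)F(t)\,dt .
$$
Each unit interval $[k,k+1)$ in the window contributes half of the average of $F-F_k$ over a subinterval. By (2),
$$
|\Psi_y(F)|\le\tfrac12\|F'\|_1\le\tfrac14\sum_k|F_k| .
$$
The Hahn–Banach theorem in $\ell^1(\mathbb Z)$ now gives numbers $|u_y(k)|\le1/4$ with $\Psi_y(F)=\sum_ku_y(k)F_k$ on $\mathcal F$.

Since $\sum_y\Psi_y=0$, the average $\bar u=J^{-1}\sum_yu_y$ satisfies $\sum_k\bar u(k)F_k=0$ on $\mathcal F$. Take $\Delta_y=\bar u-u_y$. Then $|\Delta_y|\le1/2$, $\sum_y\Delta_y=0$, and $\int h_yF=0$ for all $F\in\mathcal F$. ∎

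### B.2 Accuracy, query count and aborts

Consider the matrix whose rows are the genuine directions. The columns of its inverse have norms $\rho_i^{-1}$. So if there is no abort,
$$
|\widehat X-X^*|\le J^{-1}\sum_{i\in S}\rho_i^{-1}\le\epsilon/2 .
$$
The strategy is therefore $\epsilon$-accurate. Its number of queries is at most
$$
m(2M'+1+2M\log J)+d\lceil\log(1/\epsilon)\rceil\le CmR\log(1/\epsilon). \tag{3}
$$

In the *ideal run*, the learner is told $\lfloor t_i\rfloor$ in step 1 and never aborts. The actual run agrees with it until an abort occurs.

**Lemma 4.** *For $C_2$ large and every $x\in\mathcal X$, the probability of an abort given $X^*=x$ is at most $1/(16L)$.*

*Proof.* We bound three events in the ideal run by $1/(50L)$ each.

*Some $|t_i|\ge M'$.* Each $t_i$ is a centered Gaussian with variance $\sigma^2|x|^2\le3R^2$. The Gaussian tail bound and a union bound suffice.

*Fewer than $d$ rounds are genuine.* By Chebyshev's inequality, $\mathbb P\{W(t_i)=0\}\le1/12$. So while $|S|\le d-2$, each round is genuine with conditional probability at least $1/4$. By a Chernoff bound, the first $m/2$ rounds contain at least $d-1$ genuine ones, except with probability $1/(100L)$.

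When $|S|=d-1$, the event $|\langle v_S,a_i\rangle|\ge\sigma$ has probability above $0.3$. Hence, given the past,
$$
\mathbb E[\chi_S(a_i)W(t_i)]\ge(0.3-\tfrac1{12})(1-e^{-\zeta/2})\ge\zeta/20 . \tag{4}
$$
The last $m/2$ rounds then fail to complete $S$ with probability at most $e^{-\zeta m/80}$. This is at most $1/(100L)$, because $\zeta(d+\ell)\ge\ell$.

*The system is ill-conditioned.* Continue the ideal run until $|S|=d$. Let $\Pi$ be the law $\mathcal N(0,\sigma^2I_d)$ conditioned on $W(\langle a,x\rangle)=1$. The first $d-1$ genuine directions are independent with law $\Pi$. By (4), the last has conditional density at most $20/\zeta$ with respect to $\Pi$.

The density of $\Pi$ with respect to $\mathcal N(0,\sigma^2I_d)$ is at most $12/11$. So under $\Pi^{\otimes d}$, each event $\{\rho_i\le s\sigma\}$ has probability at most $\frac{12}{11}\sqrt{2/\pi}\,s\le s$. Therefore
$$
\mathbb P\{\min_i\rho_i\le s\sigma\}\le20ds/\zeta .
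$$
Take $s=\zeta/(1000dL)$. Since $\zeta,\sigma\ge d^{-1/2}$, outside this event we have $\sum_i\rho_i^{-1}\le1000d^3L\le J\epsilon/2$. ∎

### B.3 Reduction to a second moment

Let $V=(a_i,y_i)_{i\le m}$ be the record of the ideal run. Unless there is an abort, $q$ is a fixed function of $V$. Let $\mathbb P_0$ be the law under which all $a_i\sim\mathcal N(0,\sigma^2I_d)$ and all $y_i$ are independent, with the $y_i$ uniform. For $S\subseteq\{1,\dots,i\}$ with $|S|\le d$, put
$$
\Lambda_i^S(x)=J^i\,\mathbb P\{y_1,\dots,y_i,\ \text{the genuine set after round $i$ is }S\mid a_1,\dots,a_i,\ X^*=x\}.
$$
Let $\Lambda_i=\sum_S\Lambda_i^S$. Then $\Lambda_m(x)$ is the density of $V$ given $X^*=x$ with respect to $\mathbb P_0$. Define
$$
\Gamma(x,x')=\mathbb E_0[\Lambda_m(x)\Lambda_m(x')] .
$$

We will choose $K$ and $\beta$ so that $mR\le Cd\gamma L^{C/d}$, and find a set $\mathcal A\subseteq\mathcal X$ with
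$$
\nu(\mathcal A^c)\le\frac1{16L},\qquad\iint_{\mathcal A^2}|\Gamma-1|\le\frac1{16L^2}. \tag{5}
$$

This suffices. Let $|f|\le1$ and $f_0=f-\nu(f)$, so that $|f_0|\le2$. Splitting the integral over $\mathcal A^c$ and $\mathcal A$, and using Cauchy–Schwarz on the second part, we get
$$
\mathbb E\big|\mathbb E[f_0(X^*)\mid V]\big|=\mathbb E_0\Big|\int f_0(\Lambda_m-1)\,d\nu\Big|\le4\nu(\mathcal A^c)+\Big(4\iint_{\mathcal A^2}|\Gamma-1|\Big)^{1/2}\le\frac3{4L}.
$$
Now $\mathbb E|\mu_q(f_0)|=\sup_{|\psi|\le1}\mathbb E[f_0(X^*)\psi(q)]$, so aborts add at most $4\,\mathbb P\{\text{abort}\}\le1/(4L)$. Thus $\eta\le1/L$. Lemma 1 and (3) then give the upper bound.

### B.4 Pairs that are far from collinear

**Lemma 5.** *Let $(t,t')\sim\mathcal N(0,R^2\Sigma)$, where the operator norm satisfies $\|\Sigma-I_2\|\le\lambda<1$. Then for every $y$,*
$$
|\mathbb E\,h_y(t)h_y(t')|\le CK\lambda^K/(1-\lambda)^2 .
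$$

*Proof.* Let $H_i$ be the orthonormal Hermite polynomials for $\phi$, and let $b_i=\int h_y(Rs)H_i(s)\phi(s)\,ds$. By Lemma 2, $b_i=0$ for $i\le K$.

The function $h_y$ is the sum of a function bounded by 1 and $2M$ spikes, each of integral $1/2$. Cramér's inequality [17, 22.14.17] states that $|H_i(s)|\le1.09\,e^{s^2/4}$. So $|H_i\phi|\le1$, and $|b_i|\le1+M/R\le8$.

It follows that the component of $h_y(Rs)h_y(Rs')$ of total Hermite degree $2k$ has $L^2$ norm at most $64\sqrt{2k+1}$. This component vanishes for $k\le K$.

Next consider the density of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,I_2)$. For $|\theta|<1$, the density of $\mathcal N(0,1+\theta)$ with respect to $\mathcal N(0,1)$ has the $L^2$ expansion
$$
\sum_{k\ge0}\frac{(2k-1)!!}{\sqrt{(2k)!}}\,\theta^kH_{2k},
$$
in which the numerical coefficients are at most 1. The decomposition by total degree is rotation invariant, so we may diagonalize $\Sigma$. The density then has only components of even degree, and the one of degree $2k$ has norm at most $\sqrt{k+1}\,\lambda^k$.

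By Parseval's identity and Cauchy–Schwarz, the expectation has absolute value at most $C\sum_{k>K}(k+1)\lambda^k\le CK\lambda^K/(1-\lambda)^2$. ∎

For $x,x'\in\mathcal X$, define
$$
G=\frac\beta d\begin{pmatrix}|x|^2&\langle x,x'\rangle\\ \langle x,x'\rangle&|x'|^2\end{pmatrix},\qquad
\lambda=\lambda(x,x')=\max\Big\{\|\Sigma-I_2\|:\ \frac G{1+2\zeta}\preceq\Sigma\preceq G\Big\}.
$$

**Lemma 6.** *If $\lambda<1$, then $|\Gamma(x,x')-1|\le m\kappa e^{m\kappa}$, where $\kappa=CK\lambda^K/(1-\lambda)^2$.*

*Proof.* By (1),
$$
\Lambda_i(x)-\Lambda_{i-1}(x)=\sum_S\Lambda_{i-1}^S(x)\,\chi_S(a_i)\,h_{y_i}(\langle a_i,x\rangle).
$$
Since $\sum_yh_y=0$, these are martingale differences under $\mathbb P_0$. With $\Gamma_i=\mathbb E_0[\Lambda_i(x)\Lambda_i(x')]$, we obtain
$$
\Gamma_i-\Gamma_{i-1}=\mathbb E_0\sum_{S,S'}\Lambda_{i-1}^S(x)\Lambda_{i-1}^{S'}(x')\,\kappa_{S,S'},
$$
where, for a fresh pair $(a,y)$,
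$$
\kappa_{S,S'}=\mathbb E_{a,y}\big[\chi_S(a)\chi_{S'}(a)\,h_y(\langle a,x\rangle)\,h_y(\langle a,x'\rangle)\big].
$$

Expand the product $\chi_S\chi_{S'}$. The measure $\chi_S\chi_{S'}\,d\mathcal N(0,\sigma^2I_d)$ becomes a linear combination of at most four centered Gaussian laws, with coefficients in $[-1,1]$. Each has covariance between $\sigma^2I_d/(1+2\zeta)$ and $\sigma^2I_d$.

Under each of these laws, $(\langle a,x\rangle,\langle a,x'\rangle)$ has covariance $R^2\Sigma$ with $G/(1+2\zeta)\preceq\Sigma\preceq G$. Lemma 5 gives $|\kappa_{S,S'}|\le\kappa$. As all $\Lambda^S_{i-1}$ are nonnegative, $|\Gamma_i-\Gamma_{i-1}|\le\kappa\Gamma_{i-1}$. Since $\Gamma_0=1$, we conclude that $|\Gamma-1|\le(1+\kappa)^m-1\le m\kappa e^{m\kappa}$. ∎

### B.5 Nearly collinear pairs

For $0<\tau\le1$, let $\mathcal D$ be the set of pairs in $\mathcal X^2$ for which $G$ has an eigenvalue at most $\beta\tau^2$. The next bound does not depend on $J$. Its proof uses both the cap $|S|\le d$ and the middle case of $\chi_S$.

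**Lemma 7.** $\displaystyle\iint_{\mathcal D}|\Gamma-1|\le C^m\big(\tau^{d/2}+R^{-d}\big)$.

*Proof.* The unit ball of $\mathbb R^d$ has volume $\omega_d\le(2\pi e/d)^{d/2}$.

*Step 1: the volume of $\mathcal D$.* If $(x,x')\in\mathcal D$, then $|sx+s'x'|\le\tau\sqrt d$ for some $s,s'$ with $s^2+s'^2=1$. Up to exchanging the two points, $|s'|\ge|s|$. Then $x'$ lies within $\tau\sqrt{2d}$ of the segment $[-x,x]$, whose length is at most $\sqrt d$. This neighborhood is covered by at most $2/\tau$ balls of radius $2\tau\sqrt d$. Hence
$$
\operatorname{vol}(\mathcal D)\le4\cdot9^d\tau^{d-1}\le C^d\tau^{d/2}.
$$

*Step 2: a pointwise bound.* Put $w_S=1$ if $|S|<d$. If $|S|=d$ and $i^*=\max S$, put $w_S=\chi_{S\setminus\{i^*\}}(a_{i^*})$. Steps 2 and 3 of the strategy give
$$
\Lambda_m^S(x)\le(3/2)^m\,w_S\prod_{i\in S}J\,\mathbf 1\{y_i=j(\langle a_i,x\rangle)\}.
$$
Fix $S,S'$, and let $U=S\cap S'$ and $z=x-x'\ne0$. Note that $w_Sw_{S'}\le w_U\le1$. If $j(t)=j(t')$, then $t-t'$ is within $1/J$ of an integer. Averaging over the $y_i$ therefore gives
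$$
\mathbb E_0[\Lambda_m^S(x)\Lambda_m^{S'}(x')]\le(9/4)^m\,\mathbb E_0\Big[w_U\prod_{i\in U}(Z_i+Z_i')\Big], \tag{6}
$$
where
$$
Z_i=J\,\mathbf 1\{|\langle a_i,z\rangle|<1/J\},\qquad Z_i'=J\,\mathbf 1\{\operatorname{dist}(\langle a_i,z\rangle,\mathbb Z\setminus\{0\})<1/J\}.
$$
Bounding the Gaussian density by its maximum gives $\mathbb E_0Z_i\le1/(\sigma|z|)$. For $k\ge1$, the density of $\langle a_i,z\rangle$ on $(k-1/J,k+1/J)$ is at most twice the probability of $[k-1,k-1/2]$. Summing over $k$ and over both signs gives $\mathbb E_0Z_i'\le4$.

*Step 3: integration.* Expand the product in (6) into at most $2^d$ terms. By independence, a term with at most $d-1$ factors $Z_i$ has expectation at most $4^d\max\{1,(\sigma|z|)^{1-d}\}$. Since $\sigma\sqrt d\ge R$, its integral over $\mathcal D$ is at most
$$
4^d\big(\operatorname{vol}(\mathcal D)+d\,\omega_d\,\sigma^{-d}\big)\le C^d(\tau^{d/2}+R^{-d}).
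$$

The only other possible term is $w_U\prod_{i\in U}Z_i$ with $|U|=d$. Let $A_U$ be the matrix with rows $a_i$, $i\in U$. The integral of this term over all $z\in\mathbb R^d$ equals $2^dw_U/|\det A_U|$.

Gram–Schmidt orthogonalization, in increasing order of the indices, gives $|\det A_U|=\sigma^d\xi_d\xi_{d-1}\cdots\xi_1$. Here the $\xi_k$ are independent chi variables with $k$ degrees of freedom, and $w_U=1-e^{-\zeta\xi_1^2/2}\le\xi_1$. Since $\mathbb E\,\xi_k^{-1}\le C/\sqrt k$ for $k\ge2$,
$$
\mathbb E_0\frac{2^dw_U}{|\det A_U|}\le\frac{C^d}{\sigma^d\sqrt{d!}}\le(C/R)^d .
$$
Finally, sum over the at most $4^m$ pairs $(S,S')$, and use $|\Gamma-1|\le\Gamma+1$ and $d\le m$. ∎

### B.6 Choice of parameters

Set $\tau=2^{-C_3(1+\ell/d)}$, so that $\tau^{d/2}=2^{-C_3(d+\ell)/2}$. For $C_3$ large, Lemma 7 gives
$$
\iint_{\mathcal D}|\Gamma-1|\le\frac1{32L^2}\qquad\text{whenever }R\ge1/\tau .
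$$
To prove (5), it remains to choose $\mathcal A$ and to obtain the same bound on $\mathcal A^2\setminus\mathcal D$. Let $c_0\le1/2$ be a small constant.

**Case 1: $\ell\le c_0d$.** Here $\tau\ge2^{-2C_3}$ and $m\le Cd$. Take
$$
\beta=12,\qquad K=\lceil C_4\gamma^2\rceil,\qquad\mathcal A=\{x\in\mathcal X:|x|^2\le(1+\tau^2)d/12\}.
$$
For $C_4$ large we have $R\ge1/\tau$. By Hoeffding's inequality, $\nu(\mathcal A^c)\le\exp(-2\tau^4d/9)$, which is at most $1/(16L)$ for $c_0$ small.

On $\mathcal A^2\setminus\mathcal D$, the matrix $G$ has trace at most $2+2\tau^2$. Its eigenvalues therefore lie in $[12\tau^2,2-10\tau^2]$. As $1+2\zeta\le3$, it follows that
$$
\lambda\le1-4\tau^2\qquad\text{and}\qquad\lambda\le\|G-I_2\|+4\zeta . \tag{7}
$$

Under $\nu\otimes\nu$, each entry of $G-I_2$ is an average of $d$ independent, bounded, centered variables. Hoeffding's inequality gives an absolute $c_1>0$ with $\iint e^{2c_1d\|G-I_2\|^2}\le C$. Since $d\zeta^2=\ell$, the second bound in (7) yields
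$$
\iint_{\mathcal A^2\setminus\mathcal D}e^{c_1d\lambda^2}\le L^C . \tag{8}
$$

By the first bound in (7), $m\kappa\le CKd\lambda^K$. For $C_4$ large, the same bound shows that this is at most $c_1d\lambda^2/2$. Lemma 6 then gives
$$
|\Gamma-1|\le CKd\,\lambda^Ke^{c_1d\lambda^2/2}\le CKd\Big(\frac K{c_1d}\Big)^{K/2}e^{c_1d\lambda^2},
$$
where the last step maximizes $\lambda^Ke^{-c_1d\lambda^2/2}$ over $\lambda\ge0$.

We have $K\le3C_4\ell$. So if $c_0$ is small in terms of $C_4$, then $K/(c_1d)\le\sqrt{\ell/d}$. Also $\log(2+d/\ell)\le2\log(d/\ell)$. Hence, for $C_4\ge4$,
$$
\Big(\frac K{c_1d}\Big)^{K/2}\le(\ell/d)^{C_4\gamma^2/4}\le\frac\ell d\,L^{-C_4/8}.
$$
Together with (8), this gives
$$
\iint_{\mathcal A^2\setminus\mathcal D}|\Gamma-1|\le CC_4\,\ell^2L^{C-C_4/8}.
$$
Here $C$ depends on neither $C_4$ nor $c_0$. Choose $C_4$ so that the right side is at most $1/(32L^2)$ for all $L\ge2$, and then choose $c_0$. This proves (5), with $mR\le Cd\gamma$.

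**Case 2: $\ell>c_0d$.** Take
$$
\beta=2,\qquad K=\lceil C_5\tau^{-2}(d+\ell)\rceil,\qquad\mathcal A=\mathcal X .
$$
Again $R\ge1/\tau$. Now $G$ has trace at most 1, and outside $\mathcal D$ its eigenvalues are at least $2\tau^2$. So $\lambda\le1-\tau^2/2$ there, and
$$
m\kappa\le CC_5(d+\ell)^2\tau^{-6}e^{-C_5(d+\ell)/2}.
$$
Since $\tau^{-6}\le2^{3C_3(d+\ell)}$, this is at most $1/(100L^2)$ for $C_5$ large. Lemma 6 gives $|\Gamma-1|\le1/(32L^2)$ outside $\mathcal D$, which proves (5).

In this case $\gamma\ge c\sqrt d$, so
$$
mR\le C\tau^{-1}(d+\ell)^{3/2}\le Cd^{3/2}L^{C/d}\le Cd\gamma L^{C/d}.
$$
This completes the proof of the upper bound in Theorem 1. ∎

## Appendix C. Proof of the lower bounds in Theorems 1 and 2

### C.1 Proof of Lemma 3

Write $R=R_K$, and consider the Fejér kernel
$$
F(t)=\int_{-1}^1(1-|s|)\cos\big(sR(t-b)\big)\,ds .
$$
It satisfies $0\le F\le1$, $\int F=2\pi/R$ and $|F^{(K)}|\le R^K$. Moreover, $F(t)\ge1/2$ when $|t-b|\le1/R$.

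Let $P(t)$ be the Taylor polynomial of $F$ at 0 of degree $K-1$, plus $(Rt)^K/K!$. Since $K$ is even,
$$
F(t)\le P(t)\le F(t)+2(Rt)^K/K! .
$$
Put $Q(x)=P(\langle u,x\rangle)$, a nonnegative polynomial of degree at most $K$.

Suppose $x\in\mathcal X$ has independent symmetric coordinates, and let $t=\langle u,x\rangle$. Comparing even moments with those of $\mathcal N(0,1/4)$ coordinates gives $\mathbb Et^K\le(K/4)^{K/2}$. Also $|t|\le\sqrt d/2$. Using $K!\ge(K/e)^K$, we get
$$
\mathbb E(Rt)^K/K!\le(e/6)^K\le2^{-K}.
$$

We apply this to two laws. Under $\nu$, the density of $t$ is at most $\sqrt2$, by Ball's theorem [18] that every hyperplane section of the unit cube has volume at most $\sqrt2$. As $R\le K$,
$$
\nu(Q)\le2\sqrt2\,\pi/R+2^{1-K}\le C/R .
$$
Under the product arcsine law $\nu'$ on $\mathcal X$, we get $\nu'(Q)\le2$.

The $T_\alpha$ are orthogonal under $\nu'$. For $\|\alpha\|_1\le K$ they satisfy $\nu'(T_\alpha^2)\ge2^{-\min\{K,d\}}\ge1/D$. Since $Q\ge0$ and $|T_\alpha|\le1$, every coefficient of $Q$ in this basis has absolute value at most $2D$. The mass of the slab is therefore at most
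$$
2\mu(Q)\le2\nu(Q)+4D\sum_{\|\alpha\|_1\le K}|\mu(T_\alpha)-\nu(T_\alpha)| .\qquad∎
$$

### C.2 Counting useful queries

We treat both models at once, with $p=1$ for noiseless responses. Fix an $L$-semantically private strategy with at most $n$ queries that achieves error at most $\epsilon/2$ with probability at least $1/2$.

Partition $\mathcal X$ into cubes of side $1/k$, where $k\le dL$ is a positive integer. Let $Z$ be the cube containing $X^*$, and let $n_Z$ be the number of queried hyperplanes that meet $Z$.

Condition on $Z$, the seed and the earlier responses. A hyperplane that misses $Z$ then gives no information about $X^*$. Any other query gives at most the capacity of the binary symmetric channel, which is at most $(2p-1)^2$ bits. By the chain rule,
$$
I(X^*;r\mid Z,Y)\le(2p-1)^2\,\mathbb E\,n_Z .
$$

An estimator that is independent of $X^*$ given $(Z,Y)$ succeeds with probability at most $(k\epsilon)^d\le\epsilon^{d/2}$. Applying the data processing inequality to the event of success gives
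$$
I(X^*;r\mid Z,Y)\ge\frac d4\log\frac1\epsilon-1\ge\frac d8\log\frac1\epsilon .
$$
Hence
$$
\mathbb E\,n_Z\ge\frac{d\log(1/\epsilon)}{8(2p-1)^2}. \tag{9}
$$
In particular, $n$ is at least the right side of (9).

Let $K\ge0$ be the largest even integer such that $D=\binom{d+K}K$ satisfies $D^3\le L$. Suppose $K\ge2$. Then $R_K\le K\le D\le L^{1/3}$, so we may take $k=\lceil R_K\sqrt d\rceil\le dL$.

Every hyperplane meeting $Z$ now passes within $1/R_K$ of $X^*$. Condition on $q$ and apply Lemma 3 to $\mu_q$ and each queried hyperplane. The sum in that lemma has $D$ terms, and by Lemma 1 each has expectation at most $4/L$. Thus
$$
\mathbb E\,n_Z\le n\Big(\frac C{R_K}+\frac{16D^2}L\Big)\le\frac{Cn}{R_K}.
$$
Put $K'=K+2$. Whether $K=0$ or $K\ge2$, we have shown that
$$
n\ge\frac{c\,d\log(1/\epsilon)}{(2p-1)^2}\,\max\big\{\sqrt{K'},\,K'/\sqrt d\big\}.
$$

It remains to show that the maximum is at least $c\gamma L^{1/(6d)}$. We use $\binom{d+K'}{K'}>L^{1/3}$.

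- Suppose $K'\le d$. Then $\ell<3K'\log(2ed/K')\le8d$, so $L^{1/d}\le C$. With $s=\ell/K'$, the same inequality reads $s<3\log(2es)+3\log(d/\ell)$. This gives $s\le C\log(2+d/\ell)$, and hence $\sqrt{K'}\ge c\gamma$.
- Suppose $K'>d$. Then $(2eK'/d)^d>L^{1/3}$, so $K'/\sqrt d\ge c\sqrt d\,L^{1/(3d)}$. Also $\gamma\le\sqrt{1+\ell}\le C\sqrt d\,L^{1/(6d)}$.

This proves both lower bounds. ∎

## Appendix D. Remaining proofs

### D.1 Upper bound in Theorem 2

The Burnashev–Zigangirov algorithm divides $[0,1)$ into $J$ equal cells and queries only their endpoints. For a uniform target, after $k$ queries it returns the wrong cell with probability at most $Je^{-(p-1/2)^2k}$ ([15]; see [3, Lemma 1]). Its behavior depends on the target only through the target's cell. So for every fixed target, its error probability is at most $J^2e^{-(p-1/2)^2k}$.

Run the strategy of Section 5 with $2L$ in place of $L$, and with three changes.

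- Repeat each query of step 1 a total of $\lceil C(2p-1)^{-2}\log(mM'L)\rceil$ times, and take the majority.
- In step 4, replace bisection by $\lceil C(2p-1)^{-2}\log(JmL)\rceil$ steps of the above algorithm, replicated as before. In a decoy round, feed it privately simulated noisy responses for the target $y_i/J$.
- On an abort, stop and output any point.

For $C$ large, the probability that some majority is wrong is at most $1/(8L)$. In the ideal run, the probability that some $y_i$ is decoded wrongly is also at most $1/(8L)$. With Lemma 4, the total error probability is below $1/L$.

Decoded values affect only the final output, so the ideal record $V$ has the same law, jointly with $X^*$, as in the noiseless case. Given $V$, the ideal queries are independent of $X^*$, since both kinds of round generate them from $(a_i,y_i)$ by the same random rule. By the argument of Appendix B.3, the leakage is at most $1/(2L)+4/(8L)=1/L$.

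Finally, $\log(mM'L)\le C\log(dL)$ and $M'\le CR\sqrt{\log(dL)}$. So the number of queries is at most
$$
C(2p-1)^{-2}\,mR\,\big(\log(1/\epsilon)+\log^{3/2}(dL)\big),
$$
and $mR\le Cd\gamma L^{C/d}$. ∎

### D.2 Proof of Proposition 1

(a) We follow the one-dimensional argument of [2, 3]. Split $[-1/2,1/2]$ into $L$ equal intervals, and let $g(X^*)$ be the index of the one containing $X_1^*$. Privacy gives $\mathbb E\max_v\mu_q\{g=v\}\le2/L$. So the expected number of first-coordinate queries that fall in that interval is at most $2n/L$.

Given $g(X^*)$, the other coordinates and the seed, only these queries carry information about $X_1^*$, at most one bit each. Accuracy requires at least $\log(1/(L\epsilon))$ bits. This gives the claim.

(b) Given $(Y,q,r)$, the target is uniform on a polytope determined by $(q,r)$. By accuracy, this polytope has volume at most $\epsilon^d$ almost surely. Hence $I(X^*;q,r)\ge d\log(1/\epsilon)$.

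An arrangement of at most $n$ hyperplanes has at most $\sum_{i\le d}\binom ni\le(en/d)^d$ cells of full dimension. So $H(r\mid q)\le d\log(en/d)$. The claim follows from $I(X^*;q)\ge I(X^*;q,r)-H(r\mid q)$. ∎

## References

[1] J. N. Tsitsiklis, K. Xu and Z. Xu. Private sequential learning. COLT 2018. arXiv:1805.02136.

[2] K. Xu. Query complexity of Bayesian private learning. NeurIPS 2018. Extended version, arXiv:1911.06903.

[3] J. Xu, K. Xu and D. Yang. Optimal query complexity for private sequential learning against eavesdropping. AISTATS 2021. arXiv:1909.09836.

[4] J. Xu, K. Xu and D. Yang. Learner-private convex optimization. arXiv:2102.11976.

[5] C. Sun and L. Zhou. Privacy-resolution tradeoff for adaptive noisy twenty questions estimation. arXiv:2601.16825.

[6] A. Russell and H. Wang. How to fool an unbounded adversary with a short key. EUROCRYPT 2002.

[7] Y. Dodis and A. Smith. Entropic security and the encryption of high entropy messages. TCC 2005.

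[8] Y. Dodis and A. Smith. Correcting errors without leaking partial information. STOC 2005.

[9] R. Canetti and A. Karchmer. Covert learning: how to learn with an untrusted intermediary. TCC 2021.

[10] I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[11] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas and A. Stewart. Statistical query lower bounds for list-decodable linear regression. arXiv:2106.09689.

[12] J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. STOC 2021.

[13] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio and E. Viola. Bounded independence fools halfspaces. SIAM J. Comput. 39 (2010).

[14] I. Diakonikolas, D. M. Kane and J. Nelson. Bounded independence fools degree-2 threshold functions. FOCS 2010.

[15] M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. Problemy Peredachi Informatsii 10(3) (1974), 51–61.

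[16] A. Eskenazis and P. Ivanisvili. Dimension independent Bernstein–Markov inequalities in Gauss space. arXiv:1808.01273.

[17] M. Abramowitz and I. A. Stegun. *Handbook of Mathematical Functions*. 1964.

[18] K. Ball. Cube slicing in $\mathbb R^n$. Proc. Amer. Math. Soc. 97 (1986), 465–473.
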